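\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bad}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}_s}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\avg}{\frac1n\sum}

\title{Robust Estimation of Sparse Functionals\\ When No Sample Is Clean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient robust estimators with dimension-free error need most samples to be clean in every coordinate. This becomes less plausible as the dimension grows. We remove the requirement from the theorem of Du, Balakrishnan and Singh on $s$-sparse functionals. Our adversary replaces an $\epsilon$ fraction of the samples and also an $\eta$ fraction of the entries of every coordinate, so that all samples may be corrupted. Under a short list of deterministic conditions, a polynomial-time algorithm estimates the functional and reconstructs the clean sample along every sparse direction. For sparse Gaussian mean estimation and linear regression its error is $O(\epsilon\sqrt{\log(1/\epsilon)}+\eta\sqrt s)$ from $\widetilde O(s^2/\epsilon^2)$ samples, and the term $\eta\sqrt s$ is minimax optimal. The same rate holds up to logarithms for sparse covariance matrices and generalized linear models. In the regression problems only $\widetilde O(s/\epsilon^2)$ of the samples need a response, which is the statistically optimal number.
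\end{abstract}

\section{Introduction}

Sparsity makes it possible to estimate a parameter of dimension $d$ from $n\ll d$ observations. Data of this shape are often assembled from many instruments, and some of the recorded values are simply wrong. The classical description of such errors is the model of \citet{huber}, in which each sample is drawn from
\begin{align}\label{eq:huber}
(1-\epsilon)P+\epsilon Q,
\end{align}
with $P$ the law of interest and $Q$ unrestricted. Following work in low dimensions \citep{dkklms,lrv}, \citet{dbs} gave a polynomial-time estimator for any $s$-sparse functional whose covariance is a known, smooth function of its value. \citet{li} obtained related results independently. For light-tailed data the error is $\widetilde O(\epsilon)$ once $n\gtrsim s^2\log(d)/\epsilon^2$.

This theorem has since been sharpened in several ways. There are estimators for unknown covariance and for heavy tails \citep{sos,dklp}, sharper bounds for regression \citep{lslc,sf}, and faster algorithms \citep{pensia,ip}. In model~\eqref{eq:huber}, error $O(\epsilon)$ is attainable for Gaussian means and regression \citep{dkkpp}. There is also strong evidence that efficient algorithms need order $s^2$ samples \citep{dks17,bb}. The dimension-free guarantees in these works all rest on one hypothesis: most rows of the data matrix are untouched.

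\citet{alqallaf} pointed out how fragile this hypothesis is. If a fraction $\eta$ of each column is corrupted, every row can be affected as soon as $\eta\ge1/d$. Estimators that treat one coordinate at a time tolerate such \emph{cellwise} errors \citep{ccm,lohtan}; see also \citet{lprt,ddklp}. However, they pay $\epsilon\sqrt s$ for outlying rows, which is the loss that the work above was designed to avoid. Procedures meant for both kinds of error go back at least to \citet{alyz}. The closest theory is that of \citet{ngs} and \citet{pp}, who combine outlying rows with small perturbations of all rows. After clipping, the latter result gives error $\widetilde O(\epsilon+\eta\sqrt d)$ for a dense mean when $n\gtrsim d/\epsilon^2$. It is proved by showing that a large subset of the perturbed rows still has a well-behaved covariance. For sparse problems no such subset need exist (Section~\ref{sec:alg}).

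We weaken the hypothesis of the theorem of \citet{dbs} and strengthen its conclusion. First, no row needs to be clean. For a sparse Gaussian mean our error is, with $L$ a logarithmic factor, of order
\begin{align}\label{eq:rate}
\epsilon\sqrt{\log\frac1\epsilon}\;+\;\eta\sqrt s\;+\;\sqrt{\frac{sL}n}\;+\;\sqrt\epsilon\Big(\frac{s^2L}n\Big)^{1/4}.
\end{align}
Thus cellwise corruption at rate $\eta=\epsilon/\sqrt s$ costs only a constant factor, and we show that the dependence on $\eta$ cannot be improved. At this rate, coordinatewise methods guarantee error of order $\epsilon\sqrt s$, and second-moment reweighting of rows guarantees $\epsilon s^{1/4}$. To our knowledge, no polynomial-time estimator with error independent of $s$ was known. Second, our algorithm returns a repaired copy of the whole sample. In regression this removes the need for a covariance formula, and it reduces the number of \emph{responses} from order $s^2$ to order $s$. The second gain applies already in model~\eqref{eq:huber}. For labelled data, it closes the gap in sample size that \citet{dbs} left open.

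Section~\ref{sec:setup} defines the model and the examples. Section~\ref{sec:main} states the main theorem, its corollaries and the lower bounds. Section~\ref{sec:alg} explains the algorithm and the lemmas behind it, and the appendices contain the proofs.

\section{Background and Problem Setup}\label{sec:setup}

We first describe the adversary and then the statistical models.

\subsection{Robust estimation}

Let $\V$ be the set of $s$-sparse vectors of Euclidean norm at most one, and put $\norm u_{2,s}=\max_{v\in\V}\ip vu$. The map $P_s$ keeps the $s$ entries of largest magnitude and sets the others to zero. For a matrix, $\norm\cdot_\infty$ is the largest absolute entry.

The target is an $s$-sparse functional $\theta=\E_P[g(x)]\in\R^d$. We write $g_1^*,\dots,g_n^*$ for the values of $g$ on a clean sample, and $z_i=g_i^*-\theta$. An adversary who has seen the clean sample hands us $g_1,\dots,g_n$.

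\begin{defn}\label{def:model}
The array $(g_{ij})$ is \emph{$(\epsilon,\eta)$-contaminated} if there is a set $\bad$ of at most $\epsilon n$ rows such that the numbers
\[
\eta_j=\frac1n\,\#\{i\notin\bad: g_{ij}\ne g^*_{ij}\}
\]
satisfy $\max_j\eta_j\le1/20$ and $\norm{(\eta_1,\dots,\eta_d)}_{2,s}\le\eta\sqrt s$.
\end{defn}

The basic case is $\eta_j\le\eta$ for all $j$. Both the positions and the values of the altered cells are arbitrary. The choice $\eta=0$ gives the strong contamination model, which contains \eqref{eq:huber} with high probability after $\epsilon$ is doubled.

The model has an equivalent description that does not single out any rows. Let $M_i$ be the set of altered coordinates of row $i$, and define the \emph{local contamination level}
\begin{align}\label{eq:kappa}
\kappa=\max_{v\in\V}\ \avg_{i=1}^n\min\Big\{1,\sum_{j\in M_i}|v_j|\Big\}.
\end{align}
When $v$ is flat on $s$ coordinates, a row counts as a full outlier only if $\sqrt s$ of these coordinates were altered. Which rows count may depend on $v$.

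\begin{lem}\label{lem:local}
An $(\epsilon,\eta)$-contaminated array has $\kappa\le\epsilon+\eta\sqrt s$. Conversely, an array with $\kappa\le1/200$ is $(10\kappa,10\kappa/\sqrt s)$-contaminated.
\end{lem}

Like \citet{dbs}, we assume that the algorithm can evaluate a symmetric matrix $F(\vartheta)$ that approximates the covariance $\Sigma$ of $g(x)$ when $\vartheta$ is near $\theta$. Precisely, for a constant $K$ and all $s$-sparse $\vartheta$,
\begin{align}\label{eq:F}
\norm{F(\vartheta)-\Sigma}_\op\le K\big(\epsilon+\norm{\vartheta-\theta}_2+\norm{\vartheta-\theta}_2^2\big).
\end{align}
Throughout, $0<\epsilon\le\epsilon_0$ and $0\le\eta\le\epsilon_0$, where $\epsilon_0\le1/100$ is sufficiently small. The constants $\epsilon_0,C,C_1$ depend only on $K$, or on the bound $R$ in the examples. The value of $C$ may change from line to line.

\subsection{Illustrative examples}

\noindent{\bf Sparse Gaussian Mean Estimation: } Here $x\sim N(\mu,I)$ and $\mu$ is $s$-sparse, with no bound on its norm.

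\medskip
\noindent{\bf Sparse Gaussian Covariance Estimation: } Here $x\sim N(0,I+S)$ in $\R^p$, where $S$ has zero diagonal, at most $s$ nonzero entries above the diagonal, and $\norm{I+S}_\op\le R$. We take $g(x)=(x_jx_k)_{j<k}$, so $d=\binom p2$. In this example the adversary replaces $\epsilon n$ samples and $\eta n$ further entries of each coordinate of $x$.

\medskip
\noindent{\bf Linear Regression: } Here $x\sim N(0,I)$ and $y=\ip\beta x+e$, with independent noise $e\sim N(0,1)$. The vector $\beta$ is $s$-sparse and $\norm\beta_2\le R$. The array of covariates is $(\epsilon,\eta)$-contaminated, and the responses in the rows of $\bad$ are arbitrary.

\medskip
\noindent{\bf Generalized Linear and Logistic-type Models: } Here $x\sim N(0,I)$ and $\E[y\mid x]=f(\ip\beta x)$ for a Lipschitz link $f$, and the adversary is the same. By Stein's identity, $\theta=\E[yx]$ equals $\E[f'(\ip\beta x)]\,\beta$. We estimate $\theta$ without knowing $f$. This gives $\beta$ when the scalar factor is known and nonzero, as \citet{dbs} assume.

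\section{Main Results}\label{sec:main}

\subsection{Main deterministic result}

The conditions below concern only the unobserved clean sample.

\begin{thm}[Main Theorem]\label{thm:main}
Let $\theta$ be $s$-sparse and let $\Sigma$ be a symmetric matrix satisfying \eqref{eq:F}. Suppose that, for known numbers $\alpha,\gamma\ge0$, $t\ge1$ and $B>0$,
\begin{align}
\Big\|\avg_i z_i\Big\|_\infty&\le\frac\alpha{\sqrt s},\label{c1}\\
\Big\|\avg_i z_iz_i^\top-\Sigma\Big\|_\infty&\le\frac\gamma s,\label{c2}\\
\avg_i\big(\ip v{z_i}^2-t^2\big)_+&\le\epsilon t^2\qquad\text{for all }v\in\V,\label{c3}\\
\avg_i\big(|z_{ij}|-B\big)_+&\le\eta B\qquad\text{for all }j.\label{c4}
\end{align}
Put $\xi=\alpha+\sqrt{\epsilon\gamma}+\epsilon t+B\eta\sqrt s$. On any $(\epsilon,\eta)$-contaminated array, Algorithm~\ref{alg} runs in polynomial time and returns $\widehat\theta$ and $\widehat g_1,\dots,\widehat g_n$ such that
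\[
\|\widehat\theta-\theta\|_2\le C\xi\qquad\text{and}\qquad\max_{v\in\V}\ \avg_i\big|\ip v{\widehat g_i-g_i^*}\big|\le C\xi .
\]
\end{thm}

Conditions \eqref{c1} and \eqref{c2} measure sampling error. Conditions \eqref{c3} and \eqref{c4} say, roughly, that $t$ is an upper $\epsilon$-quantile of every sparse projection and $B$ is an upper $\eta$-quantile of every coordinate.

Theorem~3.1 of \citet{dbs}, with accuracy $\delta\ge\epsilon$, corresponds to the case $\eta=0$. To see this, rescale so that their $\sqrt{L_{\rm cov}}+L_F$ equals one, set $g_i^*=\theta$ on the outliers, and multiply the covariance by the fraction of inliers. Their conditions then give ours with $\alpha,\gamma,\epsilon t^2=O(\delta)$ and with $B$ determined by their bound on the data. Hence $\xi=O(\delta)$.

\subsection{Consequences for the examples}

Fix a failure probability $\tau\in(0,1/2)$ and write
\[
L=\log\frac{nd}\tau,\qquad \mathcal R_n=\sqrt{\frac{sL}n}+\sqrt\epsilon\Big(\frac{s^2L}n\Big)^{1/4}.
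\]
Note that $\mathcal R_n\le2\epsilon$ when $n\ge s^2L/\epsilon^2$. For $a\in\{1,2\}$, a random vector $z$ has \emph{tails of order $a$} if $\Prob(|\ip vz|>u)\le2e^{-(u/K)^a}$ for all $v\in\V$ and $u\ge0$. In the corollaries the clean samples are independent, the estimator runs in polynomial time, and the bound holds with probability at least $1-\tau$. We read $\eta\log^{1/a}(1/\eta)$ as zero at $\eta=0$.

\begin{cor}[Light-tailed Functionals]\label{cor:general}
Suppose that $g(x)-\theta$ has tails of order $a$ and that its covariance satisfies \eqref{eq:F}. Let $n\ge CsL$ if $a=2$, and $n\ge CsL^3$ if $a=1$. Then
\[
\|\widehat\theta-\theta\|_2\le C\Big(\epsilon\log^{1/a}\frac1\epsilon+\eta\sqrt s\,\log^{1/a}\frac1\eta+\mathcal R_n\Big).
\]
\end{cor}

Both logarithms are necessary in this generality, by Theorem~\ref{thm:lower}. For a Gaussian mean, a better choice of $g$ removes the second one.

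\begin{cor}[Sparse Gaussian Mean]\label{cor:mean}
If $n\ge CsL$, then
\[
\norm{\widehat\mu-\mu}_2\le C\Big(\epsilon\sqrt{\log(1/\epsilon)}+\eta\sqrt s+\mathcal R_n\Big).
\]
\end{cor}

By Lemma~\ref{lem:local}, the familiar error $O(\epsilon\sqrt{\log(1/\epsilon)})$ therefore holds at $n\ge s^2L/\epsilon^2$ under the sole assumption $\kappa\le\epsilon$.

\begin{cor}[Sparse Gaussian Covariance]\label{cor:cov}
If $n\ge CsL^3$, then
\[
\|\widehat S-S\|_F\le C\Big(\epsilon\log\frac1\epsilon+\eta\sqrt s\log\frac1\eta+\mathcal R_n\Big).
\]
\end{cor}

For regression we use the second conclusion of Theorem~\ref{thm:main}. The estimator sees all $n$ covariate vectors, but it sees the responses only at $m$ uniformly random indices.

\begin{cor}[Sparse Regression with Few Responses]\label{cor:reg}
Let $CsL\le m\le n$.
\begin{enumerate}
\item Let $x$ have mean zero, identity covariance and tails of order $2$. Let $y$ be any response with $\Prob(|y|>u)\le2e^{-(u/K)^2}$ such that $\theta=\E[yx]$ is $s$-sparse. Put
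\[
\zeta=\epsilon\sqrt{\log(1/\epsilon)}+\eta\sqrt{s\log(1/\eta)}+\sqrt{sL/m}+\mathcal R_n .
\]
Then $\|\widehat\theta-\theta\|_2\le C\zeta\sqrt{\log(e+1/\zeta)}$. If $|y|\le K$, as in logistic-type models, the bound is $C\zeta$. If $\norm x_\infty\le K$, the factor $\log(1/\eta)$ can be removed from $\zeta$.
\item In the Gaussian linear model,
\[
\|\widehat\beta-\beta\|_2\le C\Big(\epsilon\sqrt{\log(1/\epsilon)}+\eta\sqrt s+\sqrt{sL/m}+\mathcal R_n\Big).
\]
\end{enumerate}
\end{cor}

So $m\asymp sL/\epsilon^2$ responses suffice, which is essentially what is needed without any contamination. The quadratic cost in $s$ falls entirely on unlabelled covariates, and these may be contaminated too. \citet{shenzhang} found a similar separation in the active learning of sparse halfspaces.

\begin{thm}[Lower Bounds]\label{thm:lower}
Let $\eta>0$ and $n\ge6\eta^{-1}\log(4s)$. There is an absolute constant $c>0$ such that every estimator, for some parameter and some adversary, has error at least $c\,\omega$ with probability at least $1/4$, where
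\begin{enumerate}
\item $\omega=\epsilon+\eta\sqrt s$ for the Gaussian mean, and for the covariance when $p\ge2s$ and $R\ge2$;
\item $\omega=\min\{1,\epsilon+\eta\sqrt s\}$ for linear regression with $R\ge1$;
\item $\omega=\epsilon\log^{1/a}(1/\epsilon)+\eta\sqrt s\log^{1/a}(1/\eta)$ in the setting of Corollary~\ref{cor:general}, with $\Sigma=I$ and $K$ a large enough constant.
\end{enumerate}
\end{thm}

The second term of \eqref{eq:rate} is thus unavoidable, and the third is the usual sparse rate. The logarithm in the first term matches the statistical query lower bound of \citet{dks17} for adversaries that can delete samples. The fourth term matches, up to logarithms, the trade-off that \citet{bb} derive from a variant of the planted clique conjecture.

\section{Algorithm and Technical Insights}\label{sec:alg}

\paragraph{Why weights on rows are not enough: } The algorithm of \citet{dbs} and its successors look for weights under which no sparse direction has excess second moment. Such weights may not exist here. Take $\theta=0$, let $1/\eta$ be an integer dividing $n$, and let $d\ge s/\eta$. Split the rows into $1/\eta$ equal groups, give each group its own block of $s$ columns, and overwrite these cells with the value $1$. Clipping does not affect them. Every probability weighting gives some group weight at least $\eta$, and the flat unit vector on its block then has second moment at least $\eta s$. A test lenient enough to accept this also accepts $\epsilon n$ outliers at distance $\sqrt{\eta s/\epsilon}$. They move the mean by $\sqrt{\epsilon\eta s}$, which is $\epsilon s^{1/4}$ when $\eta=\epsilon/\sqrt s$.

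\paragraph{A convex program that repairs cells: } We let the algorithm edit cells as well as discard rows. Clipping each column around its median produces an array $\bar g$ in which the damage outside $\bad$ has small $\ell_1$ norm in each column. Given a centre $c$ and a radius $r$, put
\[
\rho=7B\eta\sqrt s,\qquad\lambda=(K+2)(\epsilon+r+r^2).
\]
We seek $w\in[0,1]^n$, vectors $u_1,\dots,u_n\in\R^d$ and a symmetric matrix $N$ such that
\begin{align}
&\avg_i(1-w_i)\le\epsilon,\label{p1}\\
&\norm b_{2,s}\le\rho,\quad\text{where } b_j=\avg_i\big|u_{ij}-w_i(\bar g_{ij}-c_j)\big|,\label{p2}\\
&\avg_i u_iu_i^\top\preceq F(c)+\lambda I+N,\qquad\norm N_\infty\le\frac{\gamma+\alpha^2}s.\label{p3}
\end{align}
These constraints are jointly convex. Constraint \eqref{p2} gives the columns separate editing budgets, so that repairs in one block use up nothing in the others. Constraint \eqref{p3} is the dual form of the sparse PCA relaxation of \citet{dasp}, which \citet{dbs} also use. Searching over a corrected data set is familiar from sum-of-squares estimators \citep{hl,kss}.

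\begin{algorithm}[tb]
\caption{Sparse Functional Estimation by Repair}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\med_j$ be a median of column $j$. Project each $g_{ij}$ onto $[\med_j-3B,\med_j+3B]$ to get $\bar g_{ij}$.
\STATE Set $c=P_s(\med)$ and $r=6B\sqrt s$.
\FOR{$1+\lceil\log_2(2+6B\sqrt s/\epsilon)\rceil$ rounds}
\STATE Find $(w,u,N)$ satisfying \eqref{p1}--\eqref{p3}, and set $\widehat g_i=c+u_i$.
\STATE Set $c\leftarrow P_s(\frac1n\sum_i\widehat g_i)$ and $r\leftarrow r/2+3(C_1+1)\xi$, with $C_1$ from Lemma~\ref{lem:sound}.
\ENDFOR
\STATE \textbf{Output:} $\widehat\theta=c$ and $\widehat g_1,\dots,\widehat g_n$.
\end{algorithmic}
\end{algorithm}

\paragraph{The two errors add: } The program might spend its edits on shrinking good rows, which would leave room in \eqref{p3} for outliers. But most good projections have size at most $t$. Edits of average size $\rho$ can therefore remove only $O(\rho t+\epsilon t^2)$ of second moment. Outliers can turn this into a bias of order $\sqrt{\epsilon(\rho t+\epsilon t^2)}\le\rho+\epsilon t$. Truncation arguments of this kind appear in work on Wasserstein perturbations \citep{zjs,pp}.

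\paragraph{Repairing covariates without responses: } The guarantee on $\widehat g_i$ has an absolute value inside the sum, so it survives multiplication of each row by a bounded number. We can thus repair the covariates first and multiply by clipped responses afterwards. The last step is an average and can be subsampled. Filtering covariates before using labels is an established idea \citep{dks18,pjl,sf}.

\subsection{Analysis of the main algorithm}\label{sec:analysis}

The hypotheses of Theorem~\ref{thm:main} are in force in this subsection.

\paragraph{Thresholding and clipping: } The first lemma is standard. The second shows that the true corrections fit within the budget \eqref{p2}.

\begin{lem}\label{lem:thr}
For every $u\in\R^d$ we have $\norm{P_s(u)-\theta}_2\le3\norm{u-\theta}_{2,s}$.
\end{lem}

\begin{lem}\label{lem:clip}
We have $\norm{\med-\theta}_\infty\le2B$. The numbers $b_j^*=\frac1n\sum_{i\notin\bad}|\bar g_{ij}-g^*_{ij}|$ satisfy $\norm{b^*}_{2,s}\le\rho$.
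\end{lem}

\paragraph{Feasibility and accuracy of the repair: } The program has a solution, and every solution is close to the clean sample.

\begin{lem}\label{lem:feas}
If $c$ is $s$-sparse and $\norm{c-\theta}_2\le r$, then \eqref{p1}--\eqref{p3} is feasible.
\end{lem}

\begin{lem}\label{lem:sound}
If $c$ is $s$-sparse and $\norm{c-\theta}_2\le r$, then every feasible point satisfies
\[
\max_{v\in\V}\ \avg_i\big|\ip v{c+u_i-g_i^*}\big|\le C_1\xi+\frac r6 .
\]
\end{lem}

Together with Lemma~\ref{lem:thr}, this shows that each round halves the error until it reaches $O(\xi)$. Appendix~\ref{app:main} gives the details.

\section{Conclusion and Future Directions}

Sparse functionals can be estimated efficiently, with dimension-free error, from data in which every sample is corrupted. The costs of outlying rows and outlying cells add, and only the rows call for $s^2$ samples.

It seems unlikely that all perturbations that are small in sparse directions can be handled in the same way. Suppose an efficient algorithm had error $O(1)$ for a Gaussian mean, at a constant $\epsilon$, whenever the other rows are moved by vectors $\Delta_i$ with $\max_{v\in\V}\frac1n\sum_i|\ip v{\Delta_i}|=O(1)$. Repeating each of $O(s\log d)$ contaminated samples many times produces such an input. The algorithm would then break the conjectured $s^2$ barrier.

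Three questions remain. We have made no attempt to match the running times of \citet{pensia,ip}. In model~\eqref{eq:huber} our bounds for means and linear regression exceed those of \citet{dkkpp} by $\sqrt{\log(1/\epsilon)}$, and we do not know whether their rate survives cellwise errors. Finally, our bounds for covariance matrices and generalized linear models carry logarithms of $1/\eta$ that may be removable.

\appendix

\section{Proofs of Section~\ref{sec:analysis}}\label{app:main}

\subsection{Thresholding and clipping}

\begin{proof}[Proof of Lemma~\ref{lem:thr}]
Let $h=\norm{u-\theta}_{2,s}$. Let $T$ be the set kept by $P_s$, and let $J$ be a set of size $s$ containing the support of $\theta$. The error on $T$ is at most $h$. The sets $J\setminus T$ and $T\setminus J$ have equal size, and $\theta$ vanishes on the latter. Hence
\[
\|\theta_{J\setminus T}\|_2\le h+\|u_{J\setminus T}\|_2\le h+\|u_{T\setminus J}\|_2\le2h.\qedhere
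\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
By \eqref{c4}, at most $\eta n$ clean entries of column $j$ are farther than $2B$ from $\theta_j$. So at most $(\eta+\epsilon+1/20)n<n/2$ observed entries are, and $|\med_j-\theta_j|\le2B$. The clipping interval therefore contains $[\theta_j-B,\theta_j+B]$ and is contained in $[\theta_j-5B,\theta_j+5B]$.

For an unaltered cell this gives $|\bar g_{ij}-g^*_{ij}|\le(|z_{ij}|-B)_+$. For an altered cell it gives $|\bar g_{ij}-g_{ij}^*|\le5B+|z_{ij}|\le6B+(|z_{ij}|-B)_+$. Thus $b_j^*\le6B\eta_j+B\eta$, and $\norm{b^*}_{2,s}\le7B\eta\sqrt s$.
\end{proof}

\subsection{Feasibility and accuracy of the repair}

Write $\Delta=\theta-c$, $\bar z=\frac1n\sum_iz_i$ and $\widehat\Sigma=\frac1n\sum_iz_iz_i^\top$.

\begin{proof}[Proof of Lemma~\ref{lem:feas}]
Take $w_i=\mathbf 1\{i\notin\bad\}$, $u_i=w_i(z_i+\Delta)$ and $N=\widehat\Sigma-\Sigma+\bar z\bar z^\top$. Then \eqref{p1} holds, and \eqref{p2} holds because $b=b^*$. The bound on $\norm N_\infty$ follows from \eqref{c1} and \eqref{c2}. Finally, $\bar z\Delta^\top+\Delta\bar z^\top\preceq\bar z\bar z^\top+\Delta\Delta^\top$, so
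\[
\avg_iu_iu_i^\top\preceq\avg_i(z_i+\Delta)(z_i+\Delta)^\top\preceq\Sigma+N+2r^2I\preceq F(c)+\lambda I+N,
\]
where the last step uses \eqref{eq:F}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Fix $v\in\V$ and put
\[
a_i=\ip v{z_i},\qquad D=\ip v\Delta,\qquad U_i=\ip v{u_i},\qquad\widetilde w_i=w_i\mathbf 1\{i\notin\bad\}.
\]
Then $|D|\le r$ and $\frac1n\sum_i(1-\widetilde w_i)\le2\epsilon$. We must bound $\frac1n\sum_i|U_i-a_i-D|$.

\emph{Step 1: the rows outside $\bad$.} For $i\notin\bad$ write $U_i=w_i(a_i+D)+e_i$, so that
\[
e_i=\ip v{u_i-w_i(\bar g_i-c)}+w_i\ip v{\bar g_i-g_i^*}.
\]
By \eqref{p2} and Lemma~\ref{lem:clip},
\begin{align}\label{eq:e}
\avg_{i\notin\bad}|e_i|\le\sum_j|v_j|(b_j+b_j^*)\le2\rho .
\end{align}

\emph{Step 2: the total second moment.} Every matrix $A$ satisfies $|v^\top Av|\le s\norm A_\infty$. Using \eqref{p3}, \eqref{eq:F} and \eqref{c2} in turn,
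\begin{align}\label{eq:upper}
\avg_iU_i^2\le v^\top\Sigma v+2\lambda+\gamma+\alpha^2\le\avg_ia_i^2+2\lambda+2\gamma+\alpha^2 .
\end{align}

\emph{Step 3: the rows outside $\bad$ account for almost all of it.} Let $\phi_i$ be the projection of $a_i$ onto $[-t,t]$. Since $(|a_i|-t)_+\le(a_i^2-t^2)_+/t$, condition \eqref{c3} gives
\begin{align}\label{eq:phi}
\avg_i(a_i^2-\phi_i^2)\le\epsilon t^2,\qquad\avg_i|a_i-\phi_i|\le\epsilon t .
\end{align}
By \eqref{c1}, $|\frac1n\sum_ia_i|\le\alpha$, and therefore $|\frac1n\sum_i\widetilde w_i\phi_i|\le\alpha+3\epsilon t$. Now use $U_i^2\ge2U_i\phi_i-\phi_i^2$, the inequality $a_i\phi_i\ge\phi_i^2$, and \eqref{eq:e}:
\begin{align*}
\avg_{i\notin\bad}U_i^2
&\ge\frac2n\sum_i\widetilde w_i\phi_i^2-\avg_i\phi_i^2-2r(\alpha+3\epsilon t)-4\rho t\\
&\ge\avg_i\phi_i^2-4\epsilon t^2-2r(\alpha+3\epsilon t)-4\rho t\\
&\ge\avg_ia_i^2-5\epsilon t^2-2r(\alpha+3\epsilon t)-4\rho t .
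\end{align*}

\emph{Step 4: the rows in $\bad$.} Subtract the last bound from \eqref{eq:upper} and apply the Cauchy--Schwarz inequality:
\begin{align*}
\Big(\avg_{i\in\bad}|U_i|\Big)^2
&\le\epsilon\big(2\lambda+2\gamma+\alpha^2+5\epsilon t^2+2r(\alpha+3\epsilon t)+4\rho t\big)\\
&\le C\xi^2+C\epsilon(r+r^2).
\end{align*}
Here we used $\epsilon\le\epsilon t\le\xi$ and $\rho\le7\xi$. By \eqref{eq:phi} we also have $\frac1n\sum_i(1-\widetilde w_i)|a_i|\le3\epsilon t$. Consequently
\begin{align*}
\avg_i|U_i-a_i-D|
&\le\avg_{i\in\bad}|U_i|+\avg_{i\notin\bad}|e_i|+\avg_i(1-\widetilde w_i)(|a_i|+r)\\
&\le C\big(\xi+\sqrt{\epsilon r}+\sqrt\epsilon\,r\big).
\end{align*}
To finish, note that $C\sqrt{\epsilon r}\le r/12+3C^2\epsilon$, and that $C\sqrt\epsilon\le1/12$ when $\epsilon_0$ is small.
\end{proof}

\subsection{Proof of the main theorem}

We claim that $\norm{c-\theta}_2\le r$ throughout. This holds initially by Lemmas~\ref{lem:thr} and~\ref{lem:clip}. Suppose it holds at the start of a round. The program is then feasible, and Lemma~\ref{lem:sound} and \eqref{c1} give
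\[
\Big\|\avg_i\widehat g_i-\theta\Big\|_{2,s}\le(C_1+1)\xi+\frac r6 .
\]
By Lemma~\ref{lem:thr} the claim holds after the update. After $k$ rounds, $r\le2^{-k}\cdot6B\sqrt s+6(C_1+1)\xi$. So $r\le C\xi$ both before and after the last round. This bounds $\|\widehat\theta-\theta\|_2$, and Lemma~\ref{lem:sound} applied to the last round gives the second conclusion.

Each constraint has a polynomial-time separation oracle, by sorting for \eqref{p2} and by an eigenvector computation for \eqref{p3}. Exact feasibility is not needed. Enlarging each of the tolerances $\epsilon,\rho,\lambda,\gamma$ in the program by $\epsilon$ changes only the constants in Lemma~\ref{lem:sound}. The enlarged set contains a ball of inverse polynomial radius and lies in a ball of polynomial radius, in terms of $n$, $d$, $1/\epsilon$ and the magnitudes of the inputs. The ellipsoid method finds a point in it in polynomial time. \qed

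\section{Technical Details of the Local Contamination Level}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
For the first claim, bound the minimum in \eqref{eq:kappa} by $1$ on $\bad$ and by its second argument elsewhere.

For the converse, let $f(v)$ be the average in \eqref{eq:kappa}; it is subadditive. We first show that $f\le5\kappa$ on the convex set $V=\{v\ge0:\norm v_2\le1,\ \norm v_1\le\sqrt s\}$. The entries of $v\in V$ that exceed $s^{-1/2}$ form a vector in $\V$, which contributes at most $\kappa$. Let $v'$ be the rest. Let $X_j$ be independent, equal to $s^{-1/2}$ with probability $\sqrt s\,v_j'$ and to zero otherwise. For any set $M$,
\[
\E\min\Big\{1,\sum_{j\in M}X_j\Big\}\ge1-\prod_{j\in M}(1-v_j')\ge(1-e^{-1})\min\Big\{1,\sum_{j\in M}v_j'\Big\}.
\]
The vector $X$ is a sum of $\lceil\norm X_0/s\rceil$ members of $\V$, and $\E\norm X_0\le s$. So $\E f(X)\le2\kappa$ and $f(v')\le4\kappa$, as required.

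Next, $\min\{1,x\}=\min_{q\in[0,1]}(q+(1-q)x)$. By the minimax theorem there is $q\in[0,1]^n$ with
\[
\avg_i\Big(q_i+(1-q_i)\sum_{j\in M_i}v_j\Big)\le5\kappa\qquad\text{for all }v\in V.
\]
Take $\bad=\{i:q_i\ge1/2\}$. Then $|\bad|/n+\sum_j\eta_jv_j\le10\kappa$ for every nonnegative $v\in\V$. This gives both budgets, and also $\eta_j\le10\kappa\le1/20$.
\end{proof}

\section{Technical Details of Light-tailed Functionals}

\begin{lem}\label{lem:conc}
Let $z_1,\dots,z_n$ be independent copies of a centred vector $z$ with covariance $\Sigma$ and tails of order $a$. Let $n$ be as in Corollary~\ref{cor:general}. With probability at least $1-\tau/3$, conditions \eqref{c1}--\eqref{c3} hold with
\[
\alpha=C\sqrt{sL/n},\qquad\gamma=Cs\sqrt{L/n},\qquad t^2=C\big(\log^{2/a}(1/\epsilon)+\gamma/\epsilon\big),
\]
and, if $\eta\ge L/n$, condition \eqref{c4} holds with $B=C\log^{1/a}(1/\eta)$.
\end{lem}

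\begin{proof}
We use Bernstein's inequality \citep[Theorem~2.10]{blm}. If $\E|X|^k\le k!\,\nu h^{k-2}/2$ for all $k\ge2$, then with probability at least $1-2e^{-u}$ the average of $n$ independent copies is within $\sqrt{2\nu u/n}+hu/n$ of $\E X$. Taking $X$ to be a coordinate of $z$, with $\nu,h\le C$ and $u=CL$, proves \eqref{c1}.

If $a=2$, let $z'=z$. A product of two projections on members of $\V$ then satisfies the moment condition with $\nu,h\le C$. If $a=1$, let $z'=z\mathbf 1\{\norm z_\infty\le CL\}$, with $C$ so large that $\Prob(z'\ne z)\le e^{-10L}$. Then no sample is truncated, except with probability $ne^{-10L}$, and by Cauchy--Schwarz each entry of the second moment changes by at most $C/n$. For $v,v'\in\V$,
\[
\E|\ip v{z'}\ip{v'}{z'}|^k\le(CL\norm v_1)^{k-2}\,\E\big[\ip vz^2|\ip{v'}z|^k\big]\le k!\,C^k(L\norm v_1)^{k-2}.
\]
So the moment condition holds with $\nu\le C$ and $h\le CL\norm v_1$. In both cases, coordinate vectors and $u=CL$ give \eqref{c2}, by the assumption on $n$.

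For \eqref{c3}, choose $t_0=C\log^{1/a}(1/\epsilon)$ so that $X_v=(\ip v{z'}^2-t_0^2)_+$ has mean at most $\epsilon$. Take a $1/4$-net of the unit sphere of each $s$-dimensional coordinate subspace, with at most $(9d)^s$ points in total, and let $u=CsL$. On the nets, the averages of $X_v$ deviate by at most $C(\sqrt{sL/n}+sL/n)$ if $a=2$, and by at most $C(\sqrt{sL/n}+s^{3/2}L^2/n)$ if $a=1$. Both bounds are $O(\gamma)$. Hence every $q\in[0,1]^n$ with $\sum_iq_i\le\epsilon n$ satisfies
\[
\avg_iq_i\ip v{z_i}^2\le\epsilon t_0^2+\epsilon+C\gamma
\]
on the nets. For fixed $q$ this is a quadratic form, so twice the bound holds on all of $\V$. Choose the constant in $t$ so that twice the bound is at most $\epsilon t^2$. If more than $\epsilon n$ indices had $\ip v{z_i}^2>t^2$, a vector $q$ of total mass $\epsilon n$ on them would violate this. So the indicator of these indices is an admissible $q$, and \eqref{c3} follows.

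For \eqref{c4}, let $X=(|z_j|-B)_+$ with $B\ge K\log^{1/a}(1/\eta)$. Then $\Prob(X>u)\le2\eta e^{-(u/K)^a}$. Thus $\E X\le C\eta$, $\nu\le C\eta$ and $h\le C$, with constants that do not depend on $B$. All $d$ averages are at most $C(\eta+\sqrt{\eta L/n}+L/n)$, which is at most $\eta B$ when the constant in $B$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Replace $\eta$ by $\max\{\eta,L/n\}$. This adds at most $C\sqrt s\,(L/n)\log(n/L)\le C\sqrt{sL/n}$ to the claimed bound. Now insert Lemma~\ref{lem:conc} into Theorem~\ref{thm:main}.
\end{proof}

If $\norm z_\infty\le K$, then \eqref{c4} holds with $B=K$ for every $\eta$. The factor $\log^{1/a}(1/\eta)$ is then absent from $\xi$.

\section{Technical Details of Sparse Mean and Covariance Estimation}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
A standard normal variable exceeds $1/4$ with probability less than $0.41$. So with probability at least $1-\tau/3$, in every column $j$ at most $0.42n$ clean entries exceed $\mu_j+1/4$, and at most $0.42n$ fall below $\mu_j-1/4$. At most $0.06n$ entries of the column are altered, so its median is within $1/4$ of $\mu_j$. Let $k_j$ be the integer nearest to this median. Then $|k_j-\mu_j|\le3/4$, and $k_j=0$ whenever $\mu_j=0$.

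Use the features $g(x)_j=\sgn(x_j-k_j)$, which are again $(\epsilon,\eta)$-contaminated. Let $H(u)=2\Phi(u)-1$, where $\Phi$ is the standard normal distribution function. For fixed $k$ the features have mean $\theta_j=H(\mu_j-k_j)$, which is $s$-sparse. Their covariance is $F(\theta)$ with $F(\vartheta)=I-\mathrm{diag}(\vartheta_j^2)$, and this map satisfies \eqref{eq:F}. Condition \eqref{c4} holds with $B=2$.

Since $k$ depends on the data, we apply Lemma~\ref{lem:conc} to the centred vector of all the variables $\sgn(x_j-l)$ with $l$ an integer and $|l-\mu_j|\le3/4$. It has at most $2d$ coordinates, and it has tails of order $2$ by Hoeffding's inequality. Conditions \eqref{c1}--\eqref{c3} pass to every subvector, in particular to the one selected by $k$.

Theorem~\ref{thm:main} now bounds $\|\widehat\theta-\theta\|_2$ by the claimed rate. Project each $\widehat\theta_j$ onto $[H(-1),H(1)]$ and set $\widehat\mu_j=k_j+H^{-1}(\widehat\theta_j)$. The map $H^{-1}$ is Lipschitz on this interval, which completes the proof.
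\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
A product $x_jx_k$ is altered only if one of its factors is, so the features are $(\epsilon,2\eta)$-contaminated. For a unit vector $v$, write $\ip v{g(x)}=x^\top Ax$ with $A$ symmetric and $\norm A_F^2=1/2$. Diagonalizing, the centred form is $\sum_l\sigma_l(Z_l^2-1)$ with independent standard normal $Z_l$ and $\sum_l\sigma_l^2\le R^2/2$. It therefore has tails of order $1$.

Let $\Gamma_\vartheta$ be the symmetric matrix with unit diagonal and off-diagonal entries $\vartheta$. Define $F$ by $v^\top F(\vartheta)v=2\,\mathrm{tr}(A\Gamma_\vartheta A\Gamma_\vartheta)$. By Isserlis' formula, $F(\theta)$ is the covariance of $g(x)$. With $r=\norm{\vartheta-\theta}_2$ we have $\norm{\Gamma_\vartheta-\Gamma_\theta}_\op\le\sqrt2\,r$, and so $\norm{F(\vartheta)-F(\theta)}_\op\le2\sqrt2Rr+2r^2$. Corollary~\ref{cor:general} applies with $a=1$, and $\|\widehat S-S\|_F=\sqrt2\,\|\widehat\theta-\theta\|_2$.
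\end{proof}

\section{Technical Details of Regression}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
\emph{Part 1.} Denote the clean pairs by $(x_i^*,y_i^*)$. As before, assume $\eta\ge L/n$. The covariates have mean zero and covariance $I$. We clip them as in Algorithm~\ref{alg} and solve \eqref{p1}--\eqref{p3} once, with $F=I$, $c=0$ and $r=0$. By Lemmas~\ref{lem:feas}, \ref{lem:sound} and~\ref{lem:conc}, and by \eqref{eq:phi}, the solution satisfies
\begin{align}\label{eq:rep}
\avg_i|\ip v{u_i-x_i^*}|\le C\zeta,\qquad\avg_{i\in\bad}|\ip v{x_i^*}|\le2\epsilon t\le C\zeta\qquad\text{for all }v\in\V.
\end{align}
The diagonal of \eqref{p3} gives $\frac1n\sum_iu_{ij}^2\le C$ for all $j$.

Let $\psi$ be the projection onto $[-Y,Y]$. We take $Y=K$ if $|y|\le K$, and $Y=C\sqrt{\log(e+1/\zeta)}$ otherwise, so that $\E(y-\psi(y))^2\le\zeta^2$. Draw $m$ indices independently and uniformly, and split them into $\lceil CL\rceil$ groups of nearly equal size. Let $\widetilde\theta_j$ be the median of the group averages of $\psi(y_i)u_{ij}$, and put $\widehat\theta=P_s(\widetilde\theta)$. We bound four differences in the norm $\norm\cdot_{2,s}$.

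By Chebyshev's inequality within groups and Hoeffding's inequality across them, with probability at least $1-\tau/3$,
\[
\Big\|\widetilde\theta-\avg_i\psi(y_i)u_i\Big\|_{2,s}\le CY\sqrt{sL/m}.
\]
Since $y_i=y_i^*$ outside $\bad$, \eqref{eq:rep} gives
\[
\Big\|\avg_i\psi(y_i)u_i-\avg_i\psi(y_i^*)x_i^*\Big\|_{2,s}\le CY\zeta .
\]
By Bernstein's inequality in each coordinate, with probability at least $1-\tau/3$,
\[
\Big\|\avg_i\psi(y_i^*)x_i^*-\E[\psi(y)x]\Big\|_{2,s}\le CY\sqrt{sL/n}.
\]
Finally, $\norm{\E[\psi(y)x]-\theta}_2\le\zeta$ by Cauchy--Schwarz. Lemma~\ref{lem:thr} now gives $\|\widehat\theta-\theta\|_2\le CY\zeta$. For bounded covariates take $B=K$.

\emph{Part 2.} Apply Part 1 to the covariates $\sgn(x_j)$ and the response $\sgn(y)$, which are all bounded. By Sheppard's formula,
\[
\theta_j=\E[\sgn(y)\,\sgn(x_j)]=\frac2\pi\arcsin q_j,\qquad q=\frac\beta{\sqrt{1+\norm\beta_2^2}},
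\]
so $\theta$ is $s$-sparse. Let $\widehat q$ be the projection of $(\sin(\pi\widehat\theta_j/2))_j$ onto the ball of radius $R/\sqrt{1+R^2}$, and put $\widehat\beta=\widehat q/\sqrt{1-\norm{\widehat q}_2^2}$. The map $\widehat\theta\mapsto\widehat\beta$ sends $\theta$ to $\beta$, and its Lipschitz constant depends only on $R$.
\end{proof}

\section{Technical Details of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the two-point method with coordinatewise couplings, as in \citet{lprt,ddklp}. Suppose two laws can be coupled so that only $2s$ fixed coordinates ever differ, each with probability at most $\eta/2$. Draw $n$ coupled pairs. By Chernoff's bound, with probability at least $1-2se^{-\eta n/6}\ge1/2$ no column differs in more than $\eta n$ places. On this event the adversary turns the first sample into the second. Under the second law it does nothing. So for one of the two laws, with probability at least $1/4$, the estimator errs by half the distance between the parameters. It remains to give the couplings.

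\emph{Mean.} Compare $\mu=0$ with the vector whose first $s$ entries equal $\eta$. Each coordinate has total variation distance at most $\eta/2$, and we couple the coordinates independently.

\emph{Covariance.} Compare $I$ with the matrix that has correlation $\eta/2$ on each of $s$ disjoint pairs. By Pinsker's inequality each pair has total variation distance at most $\eta/2$, and we couple the pairs independently.

\emph{Regression.} Compare $\beta$ and $-\beta$, where $\beta$ has $s$ entries equal to $h=\min\{\eta/2,s^{-1/2}\}$. The law of $y$ is the same in both models. Given $y$, the covariates are Gaussian with mean $\pm y\beta/(1+\norm\beta_2^2)$ and covariance $I-\beta\beta^\top/(1+\norm\beta_2^2)\succeq I/2$. Split off an independent $N(0,I/2)$ summand. Share $y$ and the remaining noise between the two models, and then couple each coordinate optimally. A coordinate in the support differs with probability at most
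\[
\frac2{\sqrt\pi}\cdot\frac{h\,\E|y|}{1+\norm\beta_2^2}\le h\le\frac\eta2,
\]
and the other coordinates agree.

\emph{Light tails.} Let $h=\log^{1/a}(1/\eta)$. Start with independent random signs. Independently with probability $\eta/2$, replace each of the first $s$ coordinates by $h$ under one law and by $-h$ under the other. These coordinates have the same variance under both laws, lying in $[1/2,2]$, and we rescale it to one. Each coordinate has tails of order $a$. By independence so does the centred vector, with an absolute constant $K$. The two means are $s$-sparse and at distance of order $\eta h\sqrt s$.

For the terms in $\epsilon$, use the same constructions with $s=1$ and $\epsilon$ in place of $\eta$. Coupled rows then differ with probability at most $\epsilon/2$. By Markov's inequality, at most $\epsilon n$ rows differ with probability at least $1/2$. The larger of the two lower bounds is at least half their sum.
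\end{proof}

\end{document}
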